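# A Lower Bound for Truthful Assured Accuracy Bandits with Black-Box Monotone Approximation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a requester who must staff each of $T$ labeling tasks with a sufficiently accurate team, chosen from $n$ workers with unknown qualities and private costs. The mechanism CCB-S of Jain et al. does this truthfully with $O(\ln(nT)/\Delta^2)$ non-optimal rounds, without knowing the accuracy gap $\Delta$, if cheapest teams can be computed exactly. We show that, for general error functions, a monotone $\beta$-approximation algorithm used as a black box cannot replace exact optimization.

Fix constants $\lambda\ge\beta>1$, and call a round bad if it costs more than $\lambda$ times the optimum. On a suitable bounded bid range, the following holds for every mechanism that assures accuracy and is truthful in expectation, unless $T$ or its number of queries is exponential in $n$. To have at most $T^{0.9}$ bad rounds at a small gap $\delta$, it must have $\Omega(\ln T/\delta^2)-n$ bad rounds on an instance with gap at least $1/4$. For $n\le\sqrt T$, the best bound of the form $g/\Delta^2$ therefore has $g=\widetilde\Theta(\sqrt T)$, which a fixed exploration length attains.

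The lower bound needs error functions under which extra workers can hurt. When they cannot, we give a deterministic truthful black-box mechanism with polynomially many queries and approximation factor $6\beta^2$ in all but $\mathrm{poly}(n)\ln T/\Delta^2$ rounds.

## 1 Introduction

Consider a hospital that sends every scan to a panel of outside radiologists and later learns the correct diagnosis. Each panel must keep its error probability below a prescribed level. The hospital does not know how skilled the radiologists are, and they quote their own fees. Even with known skills, finding the cheapest adequate panel may be intractable. Suppose, however, that the hospital has a solver which is within one percent of optimal and never drops a radiologist for lowering his fee. With known skills, this solver gives a truthful auction. The hospital would like to keep using it while the skills are being learnt.

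The learning problem is the *Assured Accuracy Bandit* (AAB) of Jain, Gujar, Bhat, Zoeter and Narahari [10]. Their algorithm CCB-S hires everyone until the cheapest team under optimistic quality estimates is also accurate under pessimistic ones. Its advantage over a fixed exploration phase is that it stops early on easy instances. For intractable selection problems, Proposition 6.1 of [10] asserts that CCB-S stays monotone when any monotone approximation algorithm is substituted for the exact one.

Without incentives, the substitution works. With incentives there is a difficulty. A worker whom the solver rejects may still influence which team it returns. He may thereby influence when exploration ends, and he is employed until it does. We show that this happens even for the greedy knapsack algorithm used in [10]. Our main result is that no other black-box use of the solver avoids the difficulty in general: a truthful mechanism must explore on an easy instance about as long as on the hardest instance it is meant to handle.

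### 1.1 Contributions

Bids lie in a range $[1,H]$, and the solver is a monotone $\beta$-approximation on that range. A round is *$\lambda$-bad* if its team costs more than $\lambda$ times the optimum.

**General error functions**

- For all $\lambda\ge\beta>1$ and a suitable $H=O(\lambda^4)$, we prove a trade-off between bad rounds on easy and on hard instances (Theorem 5.1). It applies to randomized mechanisms that assure accuracy and are truthful only in expectation, provided that their number of queries $Q$ satisfies $TQ\le e^{\kappa n}$, where $\kappa=\Omega(\lambda^{-6})$.
- In this regime, with $n\le\sqrt T$, a bound $g/\Delta^2$ on the bad rounds requires $g=\Omega(\sqrt T)$ (Corollary 5.2). Logarithmic $g$ is possible if either $\beta=1$ or truthfulness is dropped.
- Exploring for a fixed number of rounds matches this up to a factor $O(\sqrt{\ln T})$ (Proposition 5.2).

**Error functions under which extra workers are harmless**

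- A four-worker example shows that CCB-S with the greedy knapsack algorithm is not ex-post monotone (Example 6.1).
- We give a deterministic, ex-post truthful replacement with approximation factor $6\beta^2$. It makes polynomially many queries, and its bound on bad rounds is $O(n^2\log^2(2H))$ times that of CCB-S (Theorem 6.1).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 records what is possible without incentives. Section 5 proves the lower bound. Section 6 contains the example and the new mechanism, and Section 7 lists open questions.

## 2 Related Work

#### Learning with Approximation Oracles

Chen, Wang and Yuan [5] obtain logarithmic approximation regret for combinatorial bandits from an offline approximation oracle. They consider neither incentives nor an unknown feasibility constraint. Both are present in [10], whose analysis is carried out for exact optimization.

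#### MAB Mechanisms

Deterministic truthful pay-per-click mechanisms have regret $\Omega(T^{2/3})$ [3, 7], because their payments must be computed from observed data. Babaioff, Kleinberg and Slivkins [2] remove this obstacle by randomization, so that only monotonicity of the allocation is needed. Our lower bound concerns monotonicity itself, so it also applies to mechanisms built by their method.

#### Black-Box Reductions

The closest work is by Chawla, Immorlica and Lucier [4]. They show that making an arbitrary offline single-parameter algorithm truthful, in a black-box manner, can lose a polynomial factor in welfare. Further offline lower bounds appear in [8, 16, 17]. We take two ideas from [4]. One is to hide feasible sets by random sampling. The other is to carry monotonicity through a group of agents who are always served together.

The algorithm in [4] is deliberately non-monotone and its allocations are fractional. Our solver is monotone at every quality profile, selects sets, and can be arbitrarily close to exact. The offline reduction is thus trivial, and the loss is caused by learning. To turn a small error of the solver into a large loss, we use a chain of instances in which each link gains a small factor and then hides the previous one. We know of no earlier lower bound of this kind for truthful learning.

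Mu'alem and Nisan [12] observed that choosing the better of two monotone algorithms need not be monotone. Our mechanism in Section 6 inspects nearby bid vectors, as do the offline transformations of Suksompong [16]. Its stopping rule is similar in spirit to smooth sensitivity [14].

## 3 The Model

There is a set $\mathcal N$ of $n\ge2$ workers with qualities $q\in[1/2,1]^n$ and bids $c\in[1,H]^n$. There are $T\ge2$ rounds. A *realization* is a table $\rho\in\{0,1\}^{n\times T}$ with independent entries and $\Pr[\rho_{it}=1]=q_i$. Hiring $S$ in round $t$ reveals $\rho_{it}$ for $i\in S$. We write $c(S)=\sum_{i\in S}c_i$ and $\bar c(S)=c(S)/|S|$.

### 3.1 Error Probability Function

Each team $S$ has an error probability $f_S(q)\in[0,1]$. It is non-increasing in $q$ and satisfies $|f_S(q)-f_S(q')|\le\|q-q'\|_\infty$. For a general smoothness function $h$ as in [10], our upper bounds hold with $h^{-1}(\Delta)$ in place of $\Delta$.

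| Notation | Meaning |
|---|---|
| $\alpha\in(0,1)$ | Error threshold |
| $\mathcal F(q)=\{S:f_S(q)<\alpha\}$ | Teams that are *safe* at $q$ |
| $\mathrm{OPT}(c,q)=\min_{S\in\mathcal F(q)}c(S)$ | Optimal cost |
| $\Delta=\min_S\lvert f_S(q)-\alpha\rvert$ | Gap at the true qualities |

The full team is assumed safe at the true qualities, so we may set $f_{\mathcal N}\equiv0$. As in [10], a superset of a safe team need not be safe.

### 3.2 Oracles and Black-Box Rules

**Definition 3.1 (Oracle).** A *$\beta$-oracle* is a map $G$ with $G(c,q)\in\mathcal F(q)$ and $c(G(c,q))\le\beta\,\mathrm{OPT}(c,q)$ for all $c\in[1,H]^n$ and all $q$. It is *exact* if this holds with $\beta=1$. It is *monotone* if, for every $q$, a selected worker stays selected when he alone lowers his bid.

A *problem* is a pair $(f,G)$ in which $G$ is a monotone $\beta$-oracle for $f$. An *instance* is a problem together with bids and true qualities.

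**Definition 3.2 (Black-Box Rule).** A *black-box rule* is a possibly randomized hiring algorithm that is given $n,T,H,\alpha,\beta$ and the bids. It accesses the problem through at most $Q\ge1$ adaptive queries of the form $f_S(q')$ or $G(c',q')$, with arguments of its choice. Its computation is otherwise unrestricted. The rule is

- *assured* if, on every instance and in every round, its team is unsafe with probability at most $1/T$;
- *stochastically monotone* if, on every instance, raising a worker's bid does not increase his expected number of tasks;
- *ex-post monotone* if the same holds for every fixed realization.

Stochastic monotonicity is necessary for truthfulness in expectation [1, 13]. Conversely, suppose that the number of tasks $A_i$ is non-increasing in $c_i$ for every realization. Then the payment

$$c_iA_i(c)+\int_{c_i}^HA_i(x,c_{-i})\,dx\tag{1}$$

makes the rule ex-post truthful and individually rational, provided it can be computed from the observations.

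### 3.3 Confidence Bounds

Let $\Lambda=\ln(2nT^2)$ and $w(m)=\sqrt{\Lambda/(2m)}$. Let $q^+(m)$ and $q^-(m)$ be the empirical qualities in the first $m$ columns of $\rho$, plus and minus $w(m)$, clipped to $[1/2,1]$. We replace $q^-(m)$ by its running maximum, so that it is non-decreasing in $m$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all empirical qualities are within $w(m)$ of the truth for all $m\le T$. We call this the *clean event*. On it,

$$\mathcal F(q^-(m))\subseteq\mathcal F(q)\subseteq\mathcal F(q^+(m)),\quad\text{with equality if } m>2\Lambda/\Delta^2.\tag{2}$$

## 4 Non Strategic Version

CCB-S with oracle $G$ begins by hiring everyone. After round $m$ it computes $S=G(c,q^+(m))$. If $S\in\mathcal F(q^-(m))$, it commits to $S$ for the remaining rounds. The following is the analysis of [10], with confidence bounds that are uniform in time.

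**Proposition 4.1.** *With any $\beta$-oracle, CCB-S is assured, makes at most $2T$ queries, and has at most $2\Lambda/\Delta^2+2$ expected $\beta$-bad rounds.*

**Proof:** On the clean event, (2) shows that it commits by the first $m>2\Lambda/\Delta^2$ and that its team is safe. The team costs at most $\beta\,\mathrm{OPT}(c,q^+(m))\le\beta\,\mathrm{OPT}(c,q)$. The complementary event contributes at most one expected round. $\square$

## 5 Strategic Version

We first isolate the property of exact optimization on which the monotonicity proof in [10] relies. An oracle is *non-bossy* [15] if a worker who changes his bid without changing whether he is selected leaves the whole output unchanged. Exact optimization with a fixed tie-breaking order is non-bossy.

**Proposition 5.1.** *CCB-S with a monotone non-bossy oracle is ex-post monotone.*

**Proof:** Fix a realization and let $c'$ be obtained from $c$ by raising $c_i$. The two runs agree until one of them commits. If the two oracle answers at that time coincide, both runs commit to the same team. Otherwise $i$ belongs to exactly one answer, and by monotonicity it is the answer for $c$. Then either the run on $c$ hires $i$ in every round, or the run on $c'$ never hires him again. $\square$

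### 5.1 The Hard Instances

We build problems $I_0,\dots,I_k$ with exact oracles. In $I_0$ there is nothing to learn, while in $I_k$ learning saves more than a factor $\lambda$. Between $I_{j-1}$ and $I_j$ we place a problem $J_j$ with an approximate oracle. It looks like $I_{j-1}$ at one bid vector and like $I_j$ at a higher one. Monotonicity will prevent the rule from exploring appreciably more at the higher bids.

**Parameters.** Given $\lambda\ge\beta>1$, put

$$\epsilon=\min\Big\{\frac14,\frac{1-1/\beta}{2}\Big\},\qquad \ell=\lceil3\lambda\rceil,\qquad K=\Big\lceil\frac{2\ln\ell}{\epsilon}\Big\rceil,\qquad s=100\ell(K+1),$$

$$H=\lambda\ell s,\qquad \kappa=\frac1{32H(\ell+1)s\log_2(8K)}.$$

For fixed $\beta$, we have $H=O(\lambda^4)$ and $\kappa=\Omega(\lambda^{-6})$. Assume $TQ\le e^{\kappa n}$, and let

$$u=\Big\lfloor\frac{n-1}{(\ell+1)s}\Big\rfloor,\qquad p=su,\qquad \eta=2e^{-u/(8H)}.$$

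Since $\kappa n\ge\ln2$, we have $n>(\ell+1)s$ and hence $u\ge n/(4(\ell+1)s)$. Thus $u/(8H)\ge\kappa n\log_2(8K)\ge\kappa n+\ln(4K)$, which gives

$$2KTQ\eta\le1.\tag{3}$$

**Workers.** Fix disjoint teams $Y$ and $P$ with $|Y|=\ell p$ and $|P|=p$, and one further worker $z$. Any remaining workers matter only as members of $\mathcal N$. We draw two independent random chains.

- Let $Y_0=Y$. While $|Y_{j-1}|>p$, choose $D_j\subset Y_{j-1}$ uniformly with $|D_j|=\lfloor\epsilon|Y_{j-1}|\rfloor$, and put $Y_j=Y_{j-1}\setminus D_j$. Let $k$ be the number of steps, which is not random.
- Let $V_{-1}=P$. For $j=0,\dots,k$, choose $U_j\subset V_{j-1}$ uniformly with $|U_j|=u$. Put $V_j=V_{j-1}\setminus U_j$ and $X_j=P\setminus V_j$.

As $\epsilon p\ge600u$, we have $|D_j|\ge\epsilon|Y_{j-1}|/2\ge u$. It follows that $1\le k\le K$ and, for $0\le j\le k$,

$$|Y_j|\ge\tfrac34p,\qquad |X_j|\le\frac p{100\ell},\qquad |V_j|\ge0.99p,\qquad u\le\epsilon|V_j|.\tag{4}$$

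Define the nested teams

$$W_j=Y_j\cup V_j\cup\{z\}.$$

Let $G_j(c)$ be the cheapest team on the list $(Y,P,W_j)$, with ties broken in that order. Since $Y\subset W_0$, the map $G_0$ never returns $W_0$. Let $c^j$ be the bid vector equal to $H$ on $X_j$ and to $1$ elsewhere.

**Problems.** Take $\alpha=1/4$. Each problem has at most two *special* teams, and

$$f_S(q)=\begin{cases}0&\text{if }S\in\{Y,P,\mathcal N\},\\ 1-q_z&\text{if $S$ is special},\\ 1/2&\text{otherwise.}\end{cases}$$

A special team is therefore safe exactly when $q_z>3/4$. For $j\ge1$, call a bid vector $c$ *$j$-flagged* if

$$\bar c(D_j)>2\bar c(Y_{j-1})\quad\text{or}\quad\bar c(U_j)>2\bar c(V_{j-1}).$$

On a query with $q_z\le3/4$, every oracle returns $G_0(c)$. The problems differ as follows.

| Problem | Special teams | Oracle answer when $q_z>3/4$ |
|---|---|---|
| $I_0$ | none | $G_0(c)$ |
| $I_j$, $1\le j\le k$ | $W_j$ | $G_j(c)$ |
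| $J_j$, $1\le j\le k$ | $W_j$, and also $W_{j-1}$ if $j\ge2$ | $G_j(c)$ if $c$ is $j$-flagged, otherwise $G_{j-1}(c)$ |

For $0<\delta\le1/8$, let $q^{\rm lo}$ and $q^{\rm hi}$ give $z$ the qualities $3/4-\delta$ and $3/4+\delta$ respectively. Both give every other worker quality $1$.

### 5.2 Analysis of the Hard Instances

**Lemma 5.1.** *Each $I_j$ has a monotone exact oracle, and each $J_j$ has a monotone $\beta$-oracle.*

**Proof:** Choosing the cheapest team from a fixed list is monotone. This settles every case except $J_j$ with $q_z>3/4$, where the optimum is $\min\{c(Y),c(P),c(W_j)\}$.

*Approximation.* On flagged vectors the oracle is exact. On an unflagged vector, $c(D_j)\le2\epsilon\,c(Y_{j-1})$ and $c(U_j)\le2\epsilon\,c(V_{j-1})$. Hence

$$c(Y_j)\ge(1-2\epsilon)c(Y_{j-1}),\qquad c(V_j)\ge(1-2\epsilon)c(V_{j-1}).\tag{5}$$

Since $1-2\epsilon\ge1/\beta$, this gives $c(W_{j-1})\le\beta\,c(W_j)$.

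*Monotonicity.* Suppose that $i$ is in the selected team $S$ and strictly lowers his bid. It suffices to check two facts about the list used after the change. Some team on it contains $i$ and is strictly cheaper than $S$ was. Every team on it that omits $i$ was also on the old list, and so costs at least what $S$ did.

The form $\bar c(D_j)-2\bar c(Y_{j-1})$ has positive coefficients on $D_j$, negative coefficients on $Y_j$, and zero coefficients elsewhere. The same holds for the second form with $U_j$ and $V_j$. There are three cases.

- The flag does not change. Then the list does not change.
- The flag turns on. Then $i\in Y_j\cup V_j$. The team $W_{j-1}$ is replaced by its subset $W_j$, which contains $i$.
- The flag turns off. Then $i\in D_j\cup U_j$, so $S\ne W_j$ and $S$ stays on the list. The new team $W_{j-1}$ contains $i$.

Both facts hold in each case. $\square$

We use the multiplicative Chernoff bounds, which remain valid for sampling without replacement [9, Theorem 4]. Sample at least $u$ entries from a list of numbers in $[1,H]$. After division by $H$, the sample sum has mean at least $u/H$. So the sample average exceeds twice the list average with probability at most $\eta/2$. It falls below half the list average with probability at most $\eta/2$.

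**Lemma 5.2.** *Fix $1\le j\le k$ and a query.*

1. *Conditioned on $(Y_{j-1},V_{j-1})$, the answers in $I_{j-1}$ and $J_j$ differ with probability at most $\eta$.*
2. *Conditioned on $(Y_j,V_j)$, the answers in $I_j$ and $J_j$ differ with probability at most $\eta$.*

**Proof:** In part 1, $D_j$ and $U_j$ are uniform subsets of $Y_{j-1}$ and $V_{j-1}$ of the prescribed sizes. In part 2, by symmetry, they are uniform subsets of $Y\setminus Y_j$ and $X_j$.

*Queries to $f$.* The answers differ only if the query names $W_j$ in part 1, or $W_{j-1}$ in part 2. In either case the query determines $U_j$, which is a uniform $u$-subset of at least $2u$ workers. This has probability at most $2^{-u}\le\eta$.

*Queries to $G$, part 1.* The answers differ only if the queried vector is $j$-flagged. This has probability at most $\eta$.

*Queries to $G$, part 2.* With probability at least $1-\eta$, the queried vector $c$ satisfies

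$$\bar c(Y\setminus Y_j)\le2\bar c(D_j)\quad\text{and}\quad\bar c(X_j)\le2\bar c(U_j).$$

We show that the answers then agree. This is immediate if $c$ is flagged, so suppose it is not. By (5) and $\epsilon\le1/4$,

$$\bar c(Y\setminus Y_j)\le2\bar c(D_j)\le4\bar c(Y_{j-1})\le8\bar c(Y_j).$$

In the same way, $\bar c(X_j)\le8\bar c(V_j)$. Using (4),

$$c(Y)\le8\frac{|Y|}{|Y_j|}c(Y_j)\le11\ell\,c(Y_j),\qquad c(X_j)\le8\frac{|X_j|}{|V_j|}c(V_j)\le\frac{c(V_j)}{12\ell}.$$

Suppose that $c(W_j)\le\min\{c(P),c(Y)\}$. Then $c(Y_j)\le c(X_j)$ and $c(V_j)\le c(Y)$, so

$$c(Y_j)\le c(X_j)\le\frac{c(V_j)}{12\ell}\le\frac{c(Y)}{12\ell}\le\frac{11}{12}c(Y_j).$$

This is impossible. Hence neither $W_j$ nor its superset $W_{j-1}$ is cheapest on its list, and $G_j(c)=G_{j-1}(c)$. $\square$

Now fix an assured, stochastically monotone black-box rule. For a problem $I$, let $\Phi(I,c)$ be the expected number of rounds in which it hires $P$ or $\mathcal N$, when the bids are $c$ and the true qualities are $q^{\rm lo}$.

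**Lemma 5.3.** *For every outcome of the chains, $\Phi(J_j,c^j)\le\Phi(J_j,c^{j-1})+u$.*

**Proof:** At $q^{\rm lo}$ the only safe teams are $Y$, $P$ and $\mathcal N$. The expected number of unsafe rounds is at most one. So the expected number of tasks $A_i(c)$ of any $i\in P$ satisfies

$$\Phi(J_j,c)\le A_i(c)\le\Phi(J_j,c)+1.$$

If $c'$ is obtained by raising the bid of this worker, then

$$\Phi(J_j,c')\le A_i(c')\le A_i(c)\le\Phi(J_j,c)+1.$$

We pass from $c^{j-1}$ to $c^j$ by raising the $u$ bids in $U_j$ one at a time. $\square$

**Lemma 5.4.** *With expectations over the chains, $\mathbb E\,\Phi(I_k,c^k)\le\mathbb E\,\Phi(I_0,c^0)+p$.*

**Proof:**

- Run the rule with bids $c^{j-1}$ on $I_{j-1}$ and on $J_j$, using the same coins and realization. Condition on these and on $(Y_{j-1},V_{j-1})$. This fixes all queries of the run on $I_{j-1}$. The two runs coincide unless $J_j$ answers one of those queries differently. By Lemma 5.2(1), that has probability at most $Q\eta$. Hence
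$$\mathbb E\,\Phi(J_j,c^{j-1})\le\mathbb E\,\Phi(I_{j-1},c^{j-1})+TQ\eta.$$
- The run on $I_j$ with bids $c^j$ is fixed by the coins, the realization and $(Y_j,V_j)$. Lemma 5.2(2) gives in the same way
$$\mathbb E\,\Phi(I_j,c^j)\le\mathbb E\,\Phi(J_j,c^j)+TQ\eta.$$
- Combine these with Lemma 5.3 and sum over $j$. By (3), the total increase is at most $Ku+1\le p$. $\square$

**Theorem 5.1.** *Let $\lambda\ge\beta>1$ and $\alpha=1/4$, and let $H$ and $\kappa$ be as in Section 5.1. Consider an assured, stochastically monotone black-box rule for monotone $\beta$-oracles on $[1,H]^n$, with $TQ\le e^{\kappa n}$. Let $R(\Delta)$ be the supremum of its expected number of $\lambda$-bad rounds over instances that have gap at least $\Delta$ and an exact oracle. Then, for every $0<\delta\le1/8$,*

$$R(\delta)+2\ \ge\ \frac T2\exp\Big(-37\,\delta^2\big(R(1/4)+n\big)\Big).$$

**Proof:**

- The problem $I_0$ has gap $1/4$. Since $c^0(P)>Hu=\lambda\ell p=\lambda\,c^0(Y)$, every round that hires $P$ or $\mathcal N$ is $\lambda$-bad. Thus $\Phi(I_0,c^0)\le R(1/4)$.
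- By Lemma 5.4, we can fix the chains so that $\Phi(I_k,c^k)\le R(1/4)+p$. Run the rule on $I_k$ with bids $c^k$, and let $\Pr_{\rm lo}$ and $\Pr_{\rm hi}$ be the laws of the run under the two quality profiles.
- Under $q^{\rm lo}$, worker $z$ is hired only as part of $\mathcal N$ or in an unsafe round. So he is hired at most $R(1/4)+p+1\le R(1/4)+n$ times in expectation. Query answers do not depend on the true qualities, and only the labels of $z$ change in distribution. Each of his labels has divergence
$$\mathrm{kl}\big(\tfrac34-\delta,\tfrac34+\delta\big)\le\frac{4\delta^2}{(\frac34+\delta)(\frac14-\delta)}\le37\delta^2.$$
The chain rule gives $\mathrm{KL}(\Pr_{\rm lo}\|\Pr_{\rm hi})\le37\delta^2(R(1/4)+n)$.
- Let $\mathcal E$ be the event that $W_k$ is hired in an independently and uniformly chosen round. This team is unsafe at $q^{\rm lo}$, so $\Pr_{\rm lo}[\mathcal E]\le1/T$.
- At $q^{\rm hi}$ the gap is $\delta$, and $W_k$ is safe and costs at most $2p$. Every other safe team costs at least $\ell p>2\lambda p$. Each round without $W_k$ is therefore unsafe or $\lambda$-bad, so $\Pr_{\rm hi}[\mathcal E^c]\le(R(\delta)+1)/T$.

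The Bretagnolle–Huber inequality [11, Theorem 14.2] states that

$$\Pr\nolimits_{\rm lo}[\mathcal E]+\Pr\nolimits_{\rm hi}[\mathcal E^c]\ge\tfrac12\exp\big(-\mathrm{KL}(\Pr\nolimits_{\rm lo}\|\Pr\nolimits_{\rm hi})\big).$$

Substituting the three bounds proves the theorem. $\square$

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1:*

1. *If $R(\delta)\le T^{1-\gamma}$ with $0<\gamma\le1$, then $R(1/4)\ge\dfrac{\gamma\ln T-\ln6}{37\delta^2}-n$.*
2. *If $n\le\sqrt T$ and $R(\Delta)\le g/\Delta^2$ for all $\Delta$, then $g\ge\sqrt T/1000$.*

**Proof:** Part 1 follows from $R(\delta)+2\le3T^{1-\gamma}$. For part 2 we may assume $g\le\sqrt T/16$, so that $R(1/4)+n\le2\sqrt T$. Taking $\delta^2=1/(148\sqrt T)$ gives $148g\sqrt T+2\ge0.3T$. The claim follows because $T\ge n^2\ge16$. $\square$

*Remark (1):* For constant $\beta$ and $\lambda$, the size conditions hold for large $T$ when $n=\lceil\ln^2T\rceil$ and $Q$ is polynomial in $n$ and $T$. Taking $\delta^{-2}=64(R(1/4)+n)$ then excludes every bound polynomial in $n$, $\ln T$ and $1/\Delta$. The theorem also allows $\lambda=n^{1/7}$ with $TQ\le\exp(\Omega(n^{1/7}))$. A limit on queries is necessary, since $2^n$ evaluations of $f$ simulate an exact non-bossy oracle.

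*Remark (2):* Performance is measured only on instances whose oracle happens to be exact. The conclusion therefore does not depend on whether the benchmark is the optimum or, as in [10, Section 6.1], the oracle's answer at the true qualities. For $\lambda\ge2$, an instance of this kind with $r$ expected bad rounds has cost regret at least $(r-1)\,\mathrm{OPT}$ against either benchmark.

### 5.3 A Matching Rule

**Proposition 5.2.** *For $1\le m\le T$, the rule that hires everyone for $m$ rounds and then hires $G(c,q^-(m))$ is assured and ex-post monotone. It has at most $m+1$ expected $\beta$-bad rounds whenever $\Delta^2>2\Lambda/m$. With $m=\min\{T,\lceil\sqrt{T\Lambda}\rceil\}$, it has $O(\sqrt{T\Lambda}/\Delta^2)$ such rounds for every $\Delta>0$.*

**Proof:** The estimates do not depend on the bids, so the rule inherits monotonicity from $G$. Assurance and the first bound follow from (2). The last bound is immediate if $m=T$ or $\Delta^2>2\Lambda/m$. In the remaining case, $T\le2T\Lambda/(m\Delta^2)\le2\sqrt{T\Lambda}/\Delta^2$. $\square$

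Thus, for fixed $\gamma$ and $n\le T$, the term $\ln T/\delta^2$ in Corollary 5.2(1) has the right order. Corollary 5.2(2) is tight up to a factor $O(\sqrt{\ln T})$.

## 6 Practical Aspects

Say that *extra workers are harmless* if $\mathcal F(q)$ is closed under supersets for every $q$. This holds for the knapsack constraint of [10, Section 6.2]. CCB-S can still fail to be monotone in this case, but now it can be repaired.

### 6.1 An Illustrative Example

Under the knapsack constraint, worker $i$ has weight $a_i=2q_i-1$, and a team is accepted when its weight reaches a threshold. The greedy algorithm GA [6, 10] scans the workers by increasing $c_i/a_i$ while maintaining a partial team. A worker is *big* if adding him would reach the threshold. In that case the enlarged team is recorded as a candidate and the partial team is left unchanged. Otherwise he is *small* and joins the partial team. GA returns the cheapest candidate.

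**Example 6.1.** Take threshold $3/4$ and bids $(1,\ 0.76,\ 0.45,\ 0.45)$, on the scale $[0,1]$ used in [10]. Consider the realization in which, among the first $m$ tasks, worker 1 is correct $m$ times, worker 2 is correct $\lfloor0.85m\rfloor$ times, and workers 3 and 4 are each correct $\lceil11m/16\rceil$ times.

The empirical weights tend to $(1,\ 0.7,\ 3/8,\ 3/8)$. Since $w(m)>1/m$, the optimistic and pessimistic weights satisfy, for every $m$,

$$a_3^-=a_4^-<\tfrac38\le a_3^+=a_4^+,\qquad a_2^-<\tfrac34,\qquad a_2^+\le2a_3^+.$$

So CCB-S never commits to $\{2\}$ or to a subset of $\{3,4\}$. Worker 1 is always big.

*Worker 2 bids $0.76$.* GA always finds a candidate of cost at most $1$. This is clear if the first worker scanned is big. If worker 2 has weight below $3/4$, he comes after worker 1. So a small first worker is 3 or 4, and then $\{3,4\}$ is a candidate. Any team containing worker 2 and someone else costs more than $1$. Hence CCB-S never commits to a team containing worker 2.

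Once $w(m)$ is below a small constant, the scan order is $1,2,3,4$ and the candidates are $\{1\}$, $\{2,3\}$ and $\{2,4\}$. GA returns $\{1\}$, which passes the pessimistic test. So worker 2 receives $O(\ln T)$ tasks.

*Worker 2 bids $0.98$.* Now workers 3 and 4 precede him, because $a_2^+\le2a_3^+$. Hence $\{3\}$ or $\{3,4\}$ is a candidate. The output costs at most $0.9$ and must be a subset of $\{3,4\}$. CCB-S never commits, and worker 2 receives all $T$ tasks.

For large $T$, CCB-S with GA is therefore not ex-post monotone. The argument is unchanged for the confidence bounds of [10] with $\mu=1/T$.

### 6.2 A Mechanism When Extra Workers Are Harmless

We hire a worker whenever a base schedule would hire him at his own bid or at a higher one. This is monotone, but it requires the data on which the base schedule would act at those higher bids. We obtain the data by making the stopping time change slowly with the bids.

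Round each bid down to the grid $\mathcal B$ of powers of two in $[1,H]$. Let $b$ be the rounded vector and put $N=n|\mathcal B|$. Fix an integer $\Gamma\ge2$ and let $L=\lceil\log_\Gamma T\rceil$. For $0\le r<L$, write $q_r^\pm=q^\pm(\Gamma^r)$. These are functions of the realization, whether or not the relevant entries are observed.

For $b\in\mathcal B^n$, define:

- $\tau(b)$ is the least $r<L$ with $G(b,q_r^+)\in\mathcal F(q_r^-)$, or $L$ if there is none.
- $\sigma(b)$ is the least $r\in\{0,\dots,L\}$ such that $\tau(b')\le r$ for every $b'\in\mathcal B^n$ within Hamming distance $L-r$ of $b$.
- The base schedule is $Z^t(b)=\mathcal N$ for $t\le\Gamma^{\sigma(b)+1}$, and $Z^t(b)=G(b,q^-_{\sigma(b)})$ afterwards.

In round $t$ the mechanism hires

$$S^t=\{i:\ i\in Z^t(x,b_{-i})\text{ for some }x\in\mathcal B\text{ with }x\ge b_i\}.\tag{6}$$

Payments are given by (1).

**Lemma 6.1.** *The teams (6) and the payments can be computed from the observed labels, with at most $3LN^{L+1}$ queries.*

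**Proof:**

- If $b'$ differs from $b$ in one coordinate, then $|\sigma(b')-\sigma(b)|\le1$. Indeed, let $\sigma(b)=r<L$. The ball of radius $L-r-1$ around $b'$ lies in the ball of radius $L-r$ around $b$, so $\sigma(b')\le r+1$. The case $r=L$ is trivial, and the roles of $b$ and $b'$ are symmetric.
- For $r<L$ and any $b'$, the first $\Gamma^r$ columns determine whether $\sigma(b')\le r$. If so, they also determine the whole base schedule of $b'$.
- The mechanism hires everyone through round $\Gamma^{\sigma(b)+1}$, and it learns $\sigma(b)$ before then. If any rounds remain, it now knows the base schedules of $b$ and of all its neighbours. If none remain, it has seen the whole realization. These schedules determine (6). They also determine each worker's tasks at every higher bid, and hence (1).
- Only vectors within distance $L+1$ of $b$ are examined. There are at most $N^{L+1}$ of them, and each needs at most three queries per level. $\square$

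**Theorem 6.1.** *Suppose that extra workers are harmless and $G$ is a monotone $\beta$-oracle on $[1,H]^n$. The mechanism is deterministic, assured, ex-post truthful and ex-post individually rational. Its expected number of $6\beta^2$-bad rounds is at most*

$$2\Gamma^2\Lambda/\Delta^2+1.$$

*With $\Gamma=N$, it makes $O(N^2T\log T)$ queries.*

**Proof:**

*Incentives.* Lowering $b_i$ only enlarges the range of $x$ in (6). So the allocation is monotone in every round of every realization, and (1) applies by Lemma 6.1.

*Accuracy.* On the clean event, $Z^t(b)$ is safe by (2). So is its superset $S^t$.

*Exploration.* Let $r_0$ be the least integer with $\Gamma^{r_0}>2\Lambda/\Delta^2$. On the clean event, (2) gives $\tau\le r_0$ at every bid vector, and hence $\sigma\le r_0$. Every base schedule has therefore stopped exploring after $\Gamma^{r_0+1}\le2\Gamma^2\Lambda/\Delta^2$ rounds.

*Cost.* Consider a later round on the clean event, and let $S^*$ be optimal for $(b,q)$. Let $M_r$ be the set of workers $i$ for whom some $b'=(x,b_{-i})$ with $x\ge b_i$ has $\sigma(b')=r$ and $i\in G(b',q_r^-)$. Then $S^t$ is the union of the sets $M_r$ with $|r-\sigma(b)|\le1$. We claim that each satisfies $b(M_r)\le\beta^2b(S^*)$.

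This is clear if $M_r\subseteq S^*$. Otherwise choose $i\in M_r\setminus S^*$ and a corresponding vector $b'$. Since $i\notin S^*$, we have $b'(S^*)=b(S^*)$. Put $S'=G(b',q^+_{\tau(b')})$. By (2), $S^*$ is safe at this optimistic profile, so

$$b(S')\le b'(S')\le\beta\,b'(S^*)=\beta\,b(S^*).$$

The team $S'$ is safe at $q^-_{\tau(b')}$ by the definition of $\tau$. It is also safe at $q_r^-$, since $\tau(b')\le\sigma(b')=r$. Thus $\mathrm{OPT}(b,q_r^-)\le\beta\,b(S^*)$. Monotonicity of $G$ gives $M_r\subseteq G(b,q_r^-)$, and the claim follows.

As $b\le c\le2b$, we obtain

$$c(S^t)\le2b(S^t)\le6\beta^2b(S^*)\le6\beta^2\,\mathrm{OPT}(c,q).$$

Failure of the clean event adds at most one expected bad round.

*Queries.* For $\Gamma=N$ we have $N^{L+1}\le N^2T$. $\square$

## 7 Summary and Future Work

We studied whether the adaptive guarantee of CCB-S survives when teams are chosen by a monotone approximation algorithm used as a black box. For general error functions on a suitable bounded bid range it does not, however accurate the algorithm is, unless the horizon or the number of queries is exponential in $n$. When extra workers are harmless, logarithmic dependence on $T$ can be recovered with polynomially many queries, at approximation factor $6\beta^2$.

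Three questions remain. Our hard oracles are defined only on $[1,H]^n$, and we do not know whether a guarantee for all non-negative costs would permit a reduction. Our lower bound counts expensive rounds, and it does not cover a signed $\lambda$-regret in which cheap rounds offset them. Finally, we do not know whether the factor $6\beta^2$ can be reduced to $O(\beta)$.

## References

[1] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. FOCS, 2001.

[2] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[3] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

[4] S. Chawla, N. Immorlica and B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067, 2011.

[5] W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.

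[6] J. Csirik, J. B. G. Frenk, M. Labbé and S. Zhang. *Heuristics for the 0-1 min-knapsack problem.* European Institute for Advanced Studies in Management, 1990.

[7] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. EC, 2009.

[8] E. Gergatsouli, B. Lucier and C. Tzamos. The complexity of black-box mechanism design with priors. EC, 2019.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] S. Jain, S. Gujar, S. Bhat, O. Zoeter and Y. Narahari. An incentive compatible multi-armed-bandit crowdsourcing mechanism with quality assurance. arXiv:1406.7157. Our numbering refers to this version. See also: A quality assuring, cost optimal multi-armed bandit mechanism for expertsourcing. *Artificial Intelligence*, 254:44–63, 2018.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

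[12] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. *Games and Economic Behavior*, 64(2), 2008.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[14] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[15] M. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 48(4), 1981.

[16] W. Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230, 2017.

[17] Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.
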